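# One-way circulation of the stationary current in monotone negative feedback loops of birth-death reactions

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The generalized repressilator is a loop of birth-death reactions with an odd number of repressions. Such a loop preserves no componentwise order, so the correlation inequalities available for monotone networks do not apply to its Master Equation (ME).

**Results:** We consider a single negative loop with unit births and deaths and linear degradation. Each birth propensity is a positive, monotone, at most linear function of the preceding species. We prove that, at stationarity, the state of the loop when one species crosses a level upwards stochastically dominates its state when that species crosses the same level downwards. The order is a signed Pareto order fixed by the wiring. Hence, in the plane of any two species, the net rotation never takes opposite senses about two points. No assumption is made on copy numbers, feedback strength or stability. Among strongly connected wiring diagrams, only negative loops fix the sense of rotation in every plane. We deduce an exact mRNA–protein variance inequality for the repressilator. We also show that the autocorrelation of a birth-death species with delayed monotone self-repression is nonincreasing up to the delay.

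**Conclusion:** For this class of loops, the Pareto order survives at level crossings and determines the direction of the stationary circulation.

## Background

Hemberg and Barahona [1] combined Gillespie's algorithm with Dominated Coupling From The Past [2,3] to sample the stationary distribution π of birth-death networks with monotone or anti-monotone propensities. Their construction rests on the Pareto order. In a loop with an even number of repressions, reversing some coordinates makes every link activating. The order is then preserved, and Harris's inequality [4] fixes the signs of the stationary correlations.

With an odd number of repressions, no such reversal exists. The algorithm of [1] handles repression through a cross-over between its two bounding chains [5], but this supplies no counterpart of Harris's inequality. Recent work on noise and signed orders meets the same obstacle, with the repressilator as an explicit exception [6]. Yet the repressilator simulated in [1] is far from disordered: π lies along a closed ridge, and activity travels around the ring as a wave. *Does the Pareto order leave any exact trace on the stationary state of a negative loop?*

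For rate equations, much is known. Mallet-Paret and Smith proved a Poincaré–Bendixson theorem for monotone loops [7]. Pigolotti, Krishna and Jensen related the sequence of maxima and minima to the wiring [8]. The second additive compound of the Jacobian of a negative loop has nonnegative off-diagonal entries in suitable coordinates [9], and delay equations have an analogous positivity [10].

On the stochastic side, stationary circulation goes back to Tomita and Tomita [11]. In the linear noise approximation about a stable equilibrium, its sign can be deduced from the compound matrix. Two-species circuits have been analysed in the Fokker–Planck and linear noise approximations [12,13]. We know of no exact result on the direction of the currents for nonlinear loops of arbitrary length.

Here we show that the Pareto order compares upward and downward crossings of any level by any species (Theorem 6). The proof extends the ME from lattice points to lattice edges and squares. This is a discrete version of the extension of a diffusion to differential forms by Witten [14] and by Tănase-Nicola and Kurchan [15]. For a negative loop, the evolution of squares is positive, as [9,10] suggest. The main difficulty is to show that it decays, because an oscillator expands areas near its unstable equilibrium. We obtain decay from a global bound based on the correspondence between sorting and rhombic tilings [16].

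## Preliminaries and definitions

### Negative loops

**Definition 1 (Loop)** *A loop has $m\ge2$ species, indexed modulo $m$, and state $x\in\mathbb N^m$. Species $i$ gains one molecule at rate $f_i(x_{i-1})$ and loses one at rate $\gamma_ix_i$, where $\gamma_i>0$ and*

*(a) $0<f_i(y)\le C(1+y)$ for some constant $C$;*

*(b) $s_if_i$ is nondecreasing, for a given sign $s_i=\pm1$.*

*Link $i$, from species $i-1$ to species $i$, is active if $f_i$ is not constant. The loop is negative if $s_1\cdots s_m=-1$.*

An inactive link can be given either sign, so open cascades count as negative loops. For $i\ne j$, the sign of the path from $i$ to $j$ is
$$\sigma_{ij}=s_{i+1}s_{i+2}\cdots s_j .$$
In a negative loop, $\sigma_{ji}=-\sigma_{ij}$.

We approximate the loop by finite chains with all links active. Put $u_i(y)=y/(1+y)$ if $s_i=1$, and $u_i(y)=1/(1+y)$ otherwise. Replace $f_i$ by $f_i^N=f_i+u_i/N$ and suppress births at level $N$. Let $\pi^N$ be the resulting stationary distribution on $\{0,\dots,N\}^m$.

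**Lemma 2 (Truncation)** *A negative loop with generator $Q$ has a unique stationary distribution $\pi$, which is positive everywhere. For every polynomially bounded $g$, we have $\pi^N(g)\to\pi(g)$ and $\pi(Qg)=0$.*

**Proof** For integers $p\ge1$, stationarity of $X_i^p$ under $\pi^N$ and Hölder's inequality give
$$\gamma_i\|X_i\|_p^p\le p\,\|f_i^N(X_{i-1})\|_p\,\|1+X_i\|_p^{p-1}.$$
Some link has $s_i=-1$, and its propensity is bounded. Starting there and going around the loop, we bound all moments uniformly in $N$.

Every limit point of $\pi^N$ is therefore a probability distribution solving the stationary ME. The chain is irreducible, and it is non-explosive by (a). Such a solution is thus the unique stationary distribution, and it is positive [17]. The remaining claims follow by uniform integrability. □

### Currents and crossings

Expectations below refer to the stationary process $X$. The net current from $x$ to $x+e_j$ is
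$$J_j(x)=\pi(x)f_j(x_{j-1})-\pi(x+e_j)\,\gamma_j(x_j+1).$$

Fix a species $j$ and a level $l$. The jumps $l\to l+1$ and $l+1\to l$ of $X_j$ occur at the same mean rate $\rho_{jl}>0$. Let $\mu^\uparrow_{jl}$ and $\mu^\downarrow_{jl}$ be the distributions of the other $m-1$ species at these two kinds of jump. For a function $G$ of those species,
$$\sum_{x:\,x_j=l}G(x)J_j(x)=\rho_{jl}\big(\mu^\uparrow_{jl}(G)-\mu^\downarrow_{jl}(G)\big).\tag{1}$$

For $i\neq j$, define
$$\psi_{ij}(k,l)=\sum_{x:\,x_i>k,\ x_j=l}J_j(x).$$
This is the net flux across a half-line issuing from $(k+\frac12,l+\frac12)$. It is therefore the mean number of anticlockwise turns per unit time that $(X_i,X_j)$ makes about that point. The total circulation is
$$\Psi_{ij}=\sum_{k,l\ge0}\psi_{ij}(k,l)=E\big[X_i\,(f_j(X_{j-1})-\gamma_jX_j)\big]=\frac{d}{dt}\operatorname{Cov}(X_i(0),X_j(t))\Big|_{t=0+}.\tag{2}$$
Stationarity of $X_iX_j$ gives $\Psi_{ji}=-\Psi_{ij}$.

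## Proof of the ordering of crossings for negative loops

### Assumptions on a finite box

We first work in a box $B=\prod_i[a_i,z_i]$ with integers $a_i<z_i$. Coordinate $i$ jumps by $\beta=\pm1$ at rate $r_i^\beta(x)=r_i^\beta(x_{i-1},x_i)$. We assume:

(A) a rate is positive if the jump stays in $B$, and zero otherwise;

(B) $s_i\beta\,r_i^\beta(y,k)$ is nondecreasing in $y$, and $s_1\cdots s_m=-1$;

(C) every link is active, meaning that for each $i$ some $r_i^\beta(\cdot,k)$ is not constant.

The truncations in Lemma 2 satisfy (A)–(C). Until Theorem 6, $\pi$ and $J$ refer to the chain on $B$.

Replacing $x_i$ by $-x_i$ reverses $s_i$ and $s_{i+1}$. After replacing $x_i$ by $\sigma_{im}x_i$ for every $i<m$, we have
$$s_2=\dots=s_m=1,\qquad s_1=-1.\tag{3}$$
We use these coordinates in the next three statements.

### The Master Equation on edges and squares

A *cell* is a point $c\in B$ with coordinates in $\frac12\mathbb Z$. Its *type* is $I(c)=\{i:c_i\notin\mathbb Z\}$. Cells with $|I(c)|=0,1,2$ represent vertices, edges and squares. A *$d$-chain* is a real linear combination of symbols $[c]$ with $|I(c)|=d$. Inequalities between chains are coefficientwise.

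Write $\delta_i=e_i/2$ and $\varepsilon_i(c)=(-1)^{\#\{h\in I(c):\,h<i\}}$. Extend each rate to half-integer values of its first argument by linear interpolation. Define
$$\partial[c]=\sum_{i\in I(c)}\sum_{\alpha=\pm1}\varepsilon_i(c)\,\alpha\,[c+\alpha\delta_i],\qquad H[c]=\sum_{i\notin I(c)}\sum_{\beta=\pm1}\varepsilon_i(c)\,\beta\,r_i^\beta(c)\,[c+\beta\delta_i].$$
Here and below, terms pointing outside the box have coefficient zero and are omitted.

The operator $\partial$ is the usual cubical boundary. It orients a square of type $\{h,i\}$, with $h<i$, anticlockwise in the $(x_h,x_i)$ plane. On distributions, $H$ gives the current and $\partial H$ gives the right-hand side of the ME. In particular,
$$J=H\pi=\sum_{x,j}J_j(x)\,[x+\delta_j],\qquad \partial J=0.$$

Now put
$$L=\partial H+H\partial,\qquad K=-H^2\pi .$$
Since $\partial^2=0$,
$$\partial L=L\partial,\qquad LJ=-\partial K.\tag{4}$$

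Both $L$ and $K$ can be expressed through the quantities
$$\Delta_i^{\alpha\beta}(c)=s_i\,\alpha\beta\,\big(r_i^\beta(c+\alpha\delta_{i-1})-r_i^\beta(c)\big),$$
which are nonnegative by (B).

**Lemma 3 (Positivity on squares)** *For a square $c$ of type $I$,*
$$\begin{aligned}L[c]={}&\sum_{i\notin I}\sum_\beta r_i^\beta(c)\big([c+\beta e_i]-[c]\big)\\&+\sum_{i\in I}\sum_\beta\Big(r_i^\beta(c+\beta\delta_i)\,[c+\beta e_i]-r_i^{-\beta}(c+\beta\delta_i)\,[c]\Big)\\&+\sum_{i\notin I,\ i-1\in I}\ \sum_{\alpha,\beta}\Delta_i^{\alpha\beta}(c)\,[c+\alpha\delta_{i-1}+\beta\delta_i].\end{aligned}\tag{5}$$
*For a vertex $x$,*
$$-H^2[x]=\sum_i\sum_{\alpha,\beta}r_{i-1}^\alpha(x)\,\Delta_i^{\alpha\beta}(x)\,[x+\alpha\delta_{i-1}+\beta\delta_i].\tag{6}$$
*Consequently $K\ge0$, and $e^{tL}$ preserves nonnegative 2-chains for $t\ge0$.*

**Proof** Split $\partial=\sum\partial_i$ and $H=\sum H_i$ by coordinate. The terms $\partial_iH_i+H_i\partial_i$ give the first two lines of (5).

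For $h\neq i$, the term $H_i\partial_h+\partial_hH_i$ vanishes on $[c]$ unless $h\in I$ and $i\notin I$. In that case its two products carry opposite orientation signs, and it equals
$$\eta\sum_{\alpha,\beta}\alpha\beta\big(r_i^\beta(c+\alpha\delta_h)-r_i^\beta(c)\big)[c+\alpha\delta_h+\beta\delta_i],\qquad \eta=\varepsilon_h(c)\,\varepsilon_i(c+\delta_h).$$
The difference of rates is zero unless $h=i-1$ modulo $m$. If $i\ge2$, the two factors of $\eta$ agree, so $\eta=1$. If $i=1$ and $h=m$, the first factor is $-1$, because $c$ is a square, and the second is $1$. By (3), $\eta=s_i$ in both cases. This gives the third line.

For $h<i$, the coefficient of $[x+\alpha\delta_h+\beta\delta_i]$ in $-H^2[x]$ is
$$\alpha\beta\Big(r_h^\alpha(x)\big(r_i^\beta(x+\alpha\delta_h)-r_i^\beta(x)\big)-r_i^\beta(x)\big(r_h^\alpha(x+\beta\delta_i)-r_h^\alpha(x)\big)\Big).$$
The first difference can be nonzero only if $h=i-1$, where $s_i=1$. The second can be nonzero only if $(h,i)=(1,m)$, where $s_1=-1$. This proves (6).

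All coefficients in (6) and all off-diagonal coefficients in (5) are nonnegative, which gives the last assertion. □

Call a sequence of distinct squares $c_0,\dots,c_n$ a *route* to $c_n$ if $K(c_0)>0$ and each $[c_{p+1}]$ has a positive coefficient in $L[c_p]$. We will use the following fact.

(R) *If links $i+1,\dots,j$ are active, every square of type $\{i,j\}$ has a route, whatever the other links are.*

Indeed, by (6), link $i+1$ makes $K$ positive on some square of type $\{i,i+1\}$. By (A), the first two lines of (5) connect all squares of any one type. By the third line, links $i+2,\dots,j$ lead successively to the types $\{i,i+2\},\dots,\{i,j\}$.

### A bound on the area

Let $|T|$ denote the sum of the coefficients of a 2-chain $T$, that is, its signed area.

**Lemma 4 (Bounded area)** *For every square $c$, $\ \sup_{t\ge0}|e^{tL}[c]|<\infty$.*

**Proof** The area of a chain depends only on its boundary. To see this, define a linear functional on 1-chains by $\mathcal A[e]=\sum_{h<i}e_h$ for an edge $e$ of type $\{i\}$. Every square $c'$ has $\mathcal A(\partial[c'])=1$, so
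$$|T|=\mathcal A(\partial T).\tag{7}$$

Enlarge the box to $\hat B=\prod_i[a_i-1,z_i+1]$. Freeze coordinate $i$ at its two new values by setting $r_i^\pm=0$ there. At a new value of the first argument, use the rate at the nearest old value. Jumps out of $B$ still have rate zero.

The extended rates are nonnegative, satisfy (B), and never lead out of $\hat B$. These are the only properties used in deriving (5). Hence $e^{tL}$ preserves nonnegative 2-chains of $\hat B$. Its action on chains of $B$ is unchanged.

An increasing lattice path from the lowest to the highest corner of $\hat B$ is described by a word $w$ in the letters $1,\dots,m$. Let $\Gamma_w$ be the sum of its edges. Let $w_+$ and $w_-$ be the words sorted in increasing and in decreasing order, and put
$$P=\Gamma_{w_+}-\Gamma_{w_-}.$$
Then $\partial P=0$. On each edge of $P$, all integer coordinates are frozen, so $HP=0$. Therefore $LP=0$.

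Suppose $w'$ is obtained from $w$ by changing adjacent letters $hi$, with $h<i$, into $ih$. Then $\Gamma_w-\Gamma_{w'}$ is the boundary of one square, with coefficient $+1$. Choose $w$ and $w'$ so that this square is $c$. By bubble sort, swaps of the same kind lead from $w_+$ to $w$, and from $w'$ to $w_-$. Adding all the corresponding squares gives a 2-chain $T\ge[c]$ with $\partial T=P$.

By (4), $\partial e^{tL}T=e^{tL}P=P$. Positivity and (7) now give
$$0\le|e^{tL}[c]|\le|e^{tL}T|=\mathcal A(P).\qquad\square$$

### Proof of the ordering

**Proposition 5 (The current is a positive boundary)** *Under (A)–(C) and (3), there is a 2-chain $S$, positive on every square, such that*
$$J=\partial S,\qquad -LS=K.$$
*For every function $G(x_1,\dots,x_{m-1})$ and every integer $l$ with $a_m\le l<z_m$,*
$$\sum_{x:\,x_m=l}G(x)J_m(x)=\sum_{i<m}\ \sum_{\substack{I(c)=\{i,m\}\\ c_m=l+1/2}}S(c)\big(G(c+\delta_i)-G(c-\delta_i)\big).\tag{8}$$

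**Proof** The box is contractible and $\partial J=0$. Hence $J=\partial U$ for some 2-chain $U$, whose coefficients may have either sign.

Let $S_t=\int_0^te^{vL}K\,dv$, which is nonnegative and nondecreasing in $t$. By (4),
$$\partial S_t=J-e^{tL}J=\partial\big(U-e^{tL}U\big).\tag{9}$$
By (7), $|S_t|=|U|-|e^{tL}U|$, and this is bounded by Lemma 4. So $S_t$ converges to a finite chain $S$.

By (C) and (R), $e^{vL}K$ is positive on every square when $v>0$. Thus $S$ is positive on every square. Moreover, each square $c$ satisfies $\theta[c]\le e^LK$ for some $\theta>0$, so
$$\int_0^\infty|e^{tL}[c]|\,dt\le|S|/\theta<\infty .$$
The space of 2-chains is finite-dimensional, so it follows that $e^{tL}\to0$ on it. Letting $t\to\infty$ in (9) and in $LS_t=e^{tL}K-K$ gives the first two identities.

Finally, $\partial[c]$ contains edges in direction $m$ only if $I(c)=\{i,m\}$ for some $i<m$. Those edges appear as $[c+\delta_i]-[c-\delta_i]$. Pairing $J=\partial S$ with $G$ on the edges from level $l$ to level $l+1$ gives (8). □

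We now return to the unbounded state space.

**Theorem 6 (Ordering of crossings)** *Consider a negative loop as in Definition 1, a species $j$ and a level $l\ge0$. Let $G$ be a polynomially bounded function of the other species such that $\sigma_{ij}G$ is nondecreasing in $x_i$ for each $i\ne j$. Then*
$$\mu^\uparrow_{jl}(G)\ \ge\ \mu^\downarrow_{jl}(G).\tag{10}$$
*The inequality is strict if $G$ depends on some $x_i$ for which all links on the path from $i$ to $j$ are active.*

*In particular, $\sigma_{ij}\psi_{ij}(k,l)\ge0$ for all $i\ne j$ and $k,l\ge0$, with strict inequality when the links on that path are active.*

**Proof** Relabel the species cyclically so that $j=m$, and pass to the coordinates (3). Then $G$ is nondecreasing in every argument. Apply Proposition 5 to the $N$th truncation, obtaining a chain $S^N$. Every term on the right of (8) is nonnegative. By Lemma 2, the left side converges to that of (1). This proves (10).

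For strictness, choose a square $c$ of type $\{i,m\}$ with $c_m=l+\frac12$ and $G(c+\delta_i)>G(c-\delta_i)$. On any fixed finite set of cells, the coefficients of $L^N$ and $K^N$ converge to those given by (5), (6) and $\pi$ for the original loop. The argument for (R) provides a route $c_0,\dots,c_n=c$ for these limiting coefficients.

Write $L^N(c',c'')$ for the coefficient of $[c'']$ in $L^N[c']$. The equation $-L^NS^N=K^N$ reads
$$-L^N(c_p,c_p)\,S^N(c_p)=K^N(c_p)+\sum_{c'\ne c_p}L^N(c',c_p)\,S^N(c').$$
All terms on the right are nonnegative, and the diagonal coefficient on the left stays bounded. Induction along the route gives $\liminf_NS^N(c)>0$. The term of $c$ in (8) therefore stays bounded away from zero.

The last assertion is the case $G=\sigma_{ij}\mathbf 1\{x_i>k\}$. □

## Applications of the theorem

### Wiring and circulation: Strongly connected networks

Lagged correlations are used experimentally to detect regulation [18]. By (2), $\Psi_{ij}$ is the slope of such a correlation at lag zero.

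**Corollary 7 (Recovery of the loop)** *In a negative loop with all links active, $\Psi_{ij}$ is nonzero and has the sign $\sigma_{ij}$. These signs determine the cyclic order of the species and the sign of every link.*

**Proof** The first claim follows by summing $\psi_{ij}$. For distinct $i,j,k$, consider the paths from $i$ to $j$, from $j$ to $k$ and from $k$ to $i$. Together they go once around the loop if $j$ is met before $k$ on leaving $i$, and twice otherwise. Thus $\sigma_{ij}\sigma_{jk}\sigma_{ki}$ equals $-1$ in the first case and $+1$ in the second. This determines the cyclic order, and then $s_j=\sigma_{j-1,j}$. □

There is a converse. By a *wiring diagram* we mean a directed graph on at least two species, with signed edges and no self-edges or repeated edges. In *admissible kinetics*, deaths are linear with positive rate constants. Each birth propensity is a positive constant plus one bounded, nonnegative, strictly monotone function of each regulator, in the direction given by the sign of the edge. We define $\Psi_{ij}$ as in (2), using the birth propensity of $j$.

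**Theorem 8 (Only negative loops)** *For a strongly connected wiring diagram, the sign of every $\Psi_{ij}$ is the same for all admissible kinetics if and only if the diagram is a single negative loop.*

**Proof** Sufficiency is Corollary 7. For necessity, we find a pair for which $\Psi_{ij}$ takes both signs. With uniformly bounded birth rates, the argument of Lemma 2 shows that $\Psi_{ij}$ is continuous as the strength of an edge tends to zero. We may therefore switch edges off.

Suppose that a species $p$ has two targets $i$ and $j$, with signs $s$ and $s'$. Keep only these two edges. Use the birth rates $2+su(x_p)$ and $2+s'u(x_p)$, where $u(y)=y/(1+y)$. Then $X_p$ is an immigration-death process. Put
$$a(\gamma)=\int_0^\infty e^{-\gamma t}\operatorname{Cov}\big(u(X_p(0)),u(X_p(t))\big)\,dt .$$
Conditioning on the path of $X_p$ gives $\operatorname{Cov}(X_i,u(X_p))=s\,a(\gamma_i)$, and likewise for $j$. Hence
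$$\Psi_{ij}=ss'a(\gamma_i)-\gamma_j\operatorname{Cov}(X_i,X_j),\qquad \Psi_{ji}=ss'a(\gamma_j)-\gamma_i\operatorname{Cov}(X_i,X_j).$$
Since $\Psi_{ji}=-\Psi_{ij}$,
$$(\gamma_i+\gamma_j)\Psi_{ij}=ss'\big(\gamma_ia(\gamma_i)-\gamma_ja(\gamma_j)\big).$$
The function $\gamma a(\gamma)$ tends to $0$ as $\gamma\to0$ and to $\operatorname{Var}u(X_p)>0$ as $\gamma\to\infty$. So $\Psi_{ij}$ can be made nonzero, and exchanging $\gamma_i$ with $\gamma_j$ reverses its sign.

Otherwise every species has exactly one target, and strong connectivity makes the diagram a single loop. Suppose that it is positive. Switching off any link leaves a cascade, to which Theorem 6 applies. If link $1$ is off, $\Psi_{12}$ has the sign $s_2$. If instead link $2$ is off, $\Psi_{21}$ has the sign $s_3\cdots s_ms_1=s_2$, so $\Psi_{12}$ has the sign $-s_2$. □

### Snapshot statistics: Generalized repressilator

Consider the model of [1] with an odd number $n\ge3$ of genes and positive parameters. The mRNA $M_i$ is made at rate $k_M/(1+R_{i+1}^\alpha)$ and degraded at rate $d_MM_i$. The protein $R_i$ is made at rate $k_B+k_RM_i$ and degraded at rate $R_i$.

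This is a negative loop of $2n$ species with all links active. Theorem 6 therefore fixes the sense of rotation for every pair of species, whether or not the rate equations oscillate. It also constrains data taken at a single time, in the spirit of the moment relations of [19].

**Corollary 9 (Variance inequality)** *For each gene of this repressilator,*
$$\operatorname{Var}R_i-E R_i\ <\ k_R^2\Big(\operatorname{Var}M_i-\frac{d_M}{1+d_M}\,EM_i\Big).$$

**Proof** Drop the index $i$, and let $W$ be the transcription rate of the gene. Stationarity of the first and second moments gives
$$\begin{aligned}\operatorname{Cov}(W,M)&=d_M(\operatorname{Var}M-EM),\\ \operatorname{Cov}(W,R)&=(1+d_M)\operatorname{Cov}(M,R)-k_R\operatorname{Var}M,\\ k_R\operatorname{Cov}(M,R)&=\operatorname{Var}R-ER.\end{aligned}$$
The path from the repressor to $R$ is negative, and $W$ decreases with the repressor. Apply Theorem 6 to crossings of $R$ with $G=W$, and sum (1) over $l$. This gives $E[W(k_B+k_RM-R)]>0$, that is,
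$$k_R\operatorname{Cov}(W,M)>\operatorname{Cov}(W,R).$$
Substituting the three identities proves the claim. □

For an unregulated gene, $W$ is constant and the same calculation gives equality.

### Slow oscillation: Delayed self-repression

A long loop is often replaced by a delay [20]. Let a single species be born at rate $f(X(t-\tau))$ and die at rate $\gamma X(t)$, where $f:\mathbb N\to(0,\infty)$ is nonincreasing and $\gamma,\tau>0$.

Its stationary version is constructed by domination, as in [1,3]. Let $D$ be a stationary immigration-death process with birth rate $f(0)$ and death rate $\gamma$ per molecule. Give each birth a uniform mark in $(0,f(0))$. A molecule born at time $t$ belongs to $X$ if its mark is below $f(X(t-\tau))$. Intervals of length $\tau$ on which $D=0$ occur arbitrarily far in the past. After any such interval, the marks determine $X$.

**Corollary 10 (No rise before the delay)** *For this stationary process and all $k,l\ge0$, the probability $P(X(0)>k,\ X(s)>l)$ is nonincreasing in $s\in[0,\tau]$. So is the autocovariance $\operatorname{Cov}(X(0),X(s))$.*

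**Proof** Extend $f$ by linear interpolation, which makes it Lipschitz. Put $\kappa=n/\tau$ and $\Lambda=n^3$. Consider a loop $X^n,Y_1,\dots,Y_n$, and write $Y_0=\Lambda X^n$. Species $Y_p$ is born at rate $\kappa(Y_{p-1}+1)$ and dies at rate $\kappa Y_p$. Species $X^n$ is born at rate $f(Y_n/\Lambda)$ and dies at rate $\gamma X^n$. This is a negative loop. Its stationary version can be realized with $X^n$ a thinning of the same marked process $D$.

At stationarity,
$$Y_p(t)=1+\int_0^\infty\kappa e^{-\kappa v}\,Y_{p-1}(t-v)\,dv+\xi_p(t).$$
Here $\xi_p$ is a centred stochastic integral with variance $EY_p\le\Lambda f(0)/\gamma+n$. Averaging in time is a contraction in $L^2$. Iterating, we find that $Y_p(t)/\Lambda$ is within $O(n^{-1/2})$ in $L^2$ of the average of $X^n(t-v)$ over an Erlang distribution of $v$. That distribution has mean $p\tau/n$ and variance at most $\tau^2/n$.

The mean jump rate of $X^n$ is at most $2f(0)$, so $E|X^n(v)-X^n(v')|\le2f(0)|v-v'|$. Hence, for $0<s\le\tau$ and $p=\lceil ns/\tau\rceil$,
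$$E\,\big|Y_p(t)/\Lambda-X^n(t-s)\big|=O(n^{-1/2}).\tag{11}$$

Take $s=\tau$ in (11). In any fixed time window, the probability that a mark falls between $f(Y_n(t)/\Lambda)$ and $f(X^n(t-\tau))$ tends to zero. If there is no such mark, $X^n$ and $X$ agree from the first interval of length $\tau$ in the window on which $D=0$. The window can begin arbitrarily early. Thus $X^n=X$ on $[-\tau,0]$ with probability tending to one.

Let $g$ be the linear interpolation of $\mathbf 1\{\cdot>k\}$. The path from $Y_p$ to $X^n$ is negative, so Theorem 6 applies with $G=-g(Y_p/\Lambda)$:
$$E\Big[g(Y_p/\Lambda)\big(f(Y_n/\Lambda)\mathbf 1\{X^n=l\}-\gamma(l+1)\mathbf 1\{X^n=l+1\}\big)\Big]\le0 .$$
By (11) and bounded convergence,
$$E\Big[\mathbf 1\{X(-s)>k\}\big(f(X(-\tau))\mathbf 1\{X(0)=l\}-\gamma(l+1)\mathbf 1\{X(0)=l+1\}\big)\Big]\le0 .$$
By stationarity, the left side is the derivative in $s$ of $P(X(0)>k,\ X(s)>l)$. Summing these probabilities over $k$ and $l$ gives $E[X(0)X(s)]$, which proves the second claim. □

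Suppose the period is measured as twice the lag at which the autocorrelation first turns upwards. Corollary 10 then shows that it is at least $2\tau$, at every copy number. This is a stochastic counterpart of the slow oscillations of deterministic delayed negative feedback.

## Discussion

The calculation in Lemma 3 explains what becomes of monotonicity in a negative loop. On $d$-chains, the link that closes the loop acquires an orientation sign $(-1)^{d-1}$. A positive loop therefore acts positively on edges, which is the infinitesimal form of the order preservation used in coupling from the past. A negative loop acts positively on squares. Slicing squares by a level of one species produces edges again, and this is why the Pareto order reappears at crossings.

On a finite state space, Proposition 5 needs only (A)–(C). It thus also covers regulated degradation, two-state promoters, and arbitrary dependence of a species' rates on its own level.

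The proof does require unit jumps in one species at a time and a single regulator for each species. We have not treated bursts, conversion reactions or binding reactions. The results give the sign of the circulation without estimating its size, and they do not shorten the coalescence time of the sampler in [1].

## Conclusion

In a monotone negative loop of birth-death reactions as in Definition 1, upward and downward crossings are stochastically ordered at stationarity. When all links are active, the wiring alone fixes the sense of rotation in every coordinate plane and about every point. No other strongly connected wiring fixes the sense of rotation in every plane. The result yields exact constraints on cross-correlations, on single-time variances and on delayed feedback, with no large-volume approximation.
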